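\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sq}{\mathbin{\square}}

\begin{document}

\title{On Tournaments and Disjoint Occurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malinovsky and Rinott proved that the scores in a round-robin tournament with independent games are negatively associated. We show that their assumptions imply a stronger property, the \textit{van den Berg--Kesten (BK) inequality} for the disjoint occurrence of increasing events. For games with finitely many results we also dispense with independence and with a fixed schedule. It suffices that the payoffs of each game be countermonotone given the past, and that a player's score can be lower only if he does worse, in percentile terms, in some game. Applications include double elimination without cross-over among equally strong players, and a characterization of the knockout tournaments with a fixed draw and nondegenerate games whose scores satisfy the inequality. The proof is a dimension count that extends Reimer's inequality from product spaces to dependent sequences of countermonotone games.
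\end{abstract}

\section{Introduction}\label{sec:int}

\subsection{Tournaments}
Let ${\bf S}=(S_1,\ldots,S_n)$ be the final scores of the $n$ players in a tournament. Since the players compete for the same rewards, success of one group should make success of another group less likely. Negative association expresses this for two groups that are named in advance. Many questions, however, concern groups that are known only at the end, such as the winner and the runner-up. The inequality of van den Berg and Kesten allows the two groups to depend on the outcome. We prove it under the assumptions of the negative association theorem of Malinovsky and Rinott \cite{MR}, and for a class of tournaments in which earlier results determine who plays next and with what chances.

\subsection{Two notions of negative dependence}
Monotonicity is always meant in the weak, coordinatewise sense. A set is increasing (decreasing) if its indicator is, and all sets and functions are Borel. We write $[n]=\{1,\ldots,n\}$ and $s_I=(s_i,\,i\in I)$.

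\begin{definition}(\cite{JP})
The vector ${\bf S}$ is \textit{negatively associated} (NA) if $\mathrm{Cov}(f({\bf S}_I),g({\bf S}_J))\le0$ for all disjoint $I,J\subseteq[n]$ and all bounded increasing $f$ and $g$.
\end{definition}

Call $I\subseteq[n]$ a \textit{witness} for $A\subseteq\R^n$ at the point $s$ if every $t\in\R^n$ with $t_I=s_I$ lies in $A$. Let $A\sq B$ be the set of points at which $A$ and $B$ have disjoint witnesses.

\begin{definition}(cf.\ \cite{BK,BJ})
The vector ${\bf S}$ is \textit{BK} if
\begin{equation}\label{eq:BK}
P({\bf S}\in A\sq B)\le P({\bf S}\in A)\,P({\bf S}\in B)
\end{equation}
whenever $A$ and $B$ are both increasing or both decreasing.
\end{definition}

The usual definition asks for increasing sets only. If $A_I$ is the set of points at which $I$ is a witness for $A$, then $A\sq B=\bigcup_I(A_I\cap B_{I^c})$. For monotone $A$ the set $A_I$ is Borel, since only those $t$ with integer coordinates outside $I$ need to be tested.

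When $A$ and $B$ depend on disjoint sets of coordinates, $A\sq B=A\cap B$. Applying this to the level sets of $f$ and $g$ shows that BK implies NA. The converse is false, as shown by Markstr\"om \cite{Mark}.

As an illustration, let $S_{[1]}\ge\cdots\ge S_{[n]}$ be the ordered scores. Taking the best $k$ players as one witness and the next $l$ as the other, we obtain from \eqref{eq:BK}
\begin{equation}\label{eq:order}
P(S_{[k]}\ge s,\ S_{[k+l]}\ge t)\le P(S_{[k]}\ge s)\,P(S_{[l]}\ge t),\qquad k+l\le n.
\end{equation}
For example, $P(S_{[2]}\ge s)\le P(S_{[1]}\ge s)^2$. Each event here depends on all the scores, so the definition of NA does not apply to them.

\subsection{Motivation}

\subsubsection{Negative dependence of scores}
Orthant inequalities for round-robin scores were proved by Huber \cite{Huber} and by Malinovsky and Moon \cite{MM}, who used them to study the highest score. Malinovsky and Rinott \cite{MR} replaced them by one theorem on NA, and also treated knockout tournaments. Su, Zou and Hu \cite{SZH} showed that the general round-robin model has none of the properties of negative regression, left-tail or right-tail dependence, so the theorem of \cite{MR} cannot be strengthened in those directions without further assumptions. They also corrected an example in \cite{MR}, proving that a knockout tournament with $2^\ell$ equally strong players and a fixed draw is NA and negatively right-tail dependent.

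\subsubsection{The BK inequality}
Van den Berg and Kesten \cite{BK} proved \eqref{eq:BK} for independent Bernoulli variables, and Reimer \cite{Reimer} showed that on finite product spaces it holds for all events. For dependent variables, van den Berg and Jonasson \cite{BJ} proved it for random subsets of fixed size and for their weighted versions and products. Van den Berg and Gandolfi \cite{BG} proved it for the antiferromagnetic Curie--Weiss model.

Closest to our subject are Proposition 2.2 of \cite{BJ} and Jonasson's proof \cite{Jon} of the BK inequality for pivotal sampling. Both encode the variables by independent matches with one winner each and then apply Reimer's results. This encoding also gives \eqref{eq:BK} for round-robin tournaments in which each game is simply won or lost, and for increasing events in fair knockout tournaments with a fixed draw. We do not start from such an encoding. We take from \cite{Reimer} the use of linear independence in a tensor product, and from \cite{BK,Reimer} the comparison with two independent copies. The new step is to represent probabilities as dimensions of subspaces built from generic matrices, one for each player in each game, regardless of who his opponent is. Reimer's inequality is not assumed; it is a special case of Theorem \ref{th:events}.

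\subsection{Round-robin tournaments and random-sum games}\label{sec:RR}
A set $\Gamma\subseteq\R^n$ is \textit{countermonotone} if
\[
(x_i-y_i)(x_j-y_j)\le0\qquad\text{for all }x,y\in\Gamma\text{ and }i\ne j.
\]
Thus, in passing from one of its points to another, at most one coordinate goes up and at most one goes down. A random vector is countermonotone if it takes its values in such a set; see \cite{LLW}. Examples are a duel with payoffs $(X,g(X))$, where $g$ is decreasing and all other players receive nothing, and a game in which one of many players takes a prize.

In the general round-robin model of \cite{MR}, the rewards $X_{ij}\in[0,r_{ij}]$, $i<j$, are independent with arbitrary distributions, $X_{ji}=r_{ij}-X_{ij}$, and $S_i$ is an increasing function of $(X_{ij},\,j\ne i)$, for instance their sum. All these games are countermonotone, as is a football match with payoffs $(3,0)$, $(1,1)$ or $(0,3)$. In Section \ref{sec:ind} we prove that the scores are BK. We also allow the multinomial, Dirichlet and negatively correlated normal payoffs that serve in \cite{MR} as examples of $n$-player games.

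\subsection{Sequential tournaments}\label{sec:seq}
A \textit{sequential tournament} is a random sequence $\omega=(\omega_1,\ldots,\omega_K)$ of results of $K$ games. It takes values in a finite set $\Omega$, each point of which has positive probability. The \textit{history} before game $k$ is $h_k(\omega)=(\omega_1,\ldots,\omega_{k-1})$. After a history $h$, each possible result $x$ has a conditional probability $p(h,x)>0$ and a payoff vector ${\bf X}(h,x)\in\R^n$. A player who sits out has a payoff that does not depend on $x$. The scores $S_i$ are real functions on $\Omega$.

To compare performances after different histories we use percentiles. Put
\[
a_i(h,x)=\sum_{y:\,X_i(h,y)<X_i(h,x)}p(h,y),\qquad
b_i(h,x)=\sum_{y:\,X_i(h,y)\le X_i(h,x)}p(h,y),
\]
and let $a_{ki}(\omega)$ and $b_{ki}(\omega)$ be their values at $(h_k(\omega),\omega_k)$. Note that $0\le a_i<b_i\le1$. We say that player $i$ \textit{does worse in game $k$ under $\omega'$ than under $\omega$} if
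\begin{equation}\label{eq:worse}
b_{ki}(\omega')\le a_{ki}(\omega).
\end{equation}
If his payoff has the same distribution after both histories, this just means that it is strictly smaller under $\omega'$. If he sits out under either outcome, \eqref{eq:worse} fails. Our assumptions are the following.
\begin{itemize}
\item[{\bf (C)}] After every history, the possible payoff vectors form a countermonotone set.
\item[{\bf (M)}] If $S_i(\omega')<S_i(\omega)$, then in some game player $i$ does worse under $\omega'$ than under $\omega$.
\end{itemize}
Condition (C) concerns one game at a time, and (M) one player at a time. If every game is a fair duel, (M) says that a player's score cannot drop unless he loses a game $k$ that he previously won, whoever the opponents in game $k$ may be. We prove in Section \ref{sec:main} that (C) and (M) imply the BK property.

\subsection{Knockout and ladder tournaments}
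In elimination and ladder formats the results determine the later pairings. In Section \ref{sec:knock} we consider knockout tournaments with any fixed bracket and any winning probabilities in $(0,1)$, and determine exactly when the scores are BK. We also prove the BK property for double elimination without cross-over among equally strong players, and for ladders in which neighbours exchange places with prescribed probabilities of at most $1/2$.

\section{The BK inequality and sequential tournaments}\label{sec:main}

\subsection{The main theorem}

\begin{theorem}\label{th:main}
The score vector of a sequential tournament satisfying {\rm(C)} and {\rm(M)} is BK. In particular, it is NA and satisfies \eqref{eq:order}.
\end{theorem}

We deduce this from an inequality for arbitrary events. A set $T\subseteq[K]\times[n]$ \textit{secures} $A\subseteq\Omega$ at $\omega$ if, for every $\omega'\in\Omega\setminus A$, inequality \eqref{eq:worse} holds for some $(k,i)\in T$. Let $A\circ B$ be the set of $\omega$ at which $A$ and $B$ are secured by disjoint sets.

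\begin{theorem}\label{th:events}
In a sequential tournament satisfying {\rm(C)}, we have $P(A\circ B)\le P(A)P(B)$ for all $A,B\subseteq\Omega$.
\end{theorem}

To recover Reimer's inequality, let the $\omega_k\in[n]$ be independent and let game $k$ pay one unit to player $\omega_k$. If the coordinates in $J$ force $A$ at $\omega$, then $\{(k,\omega_k):k\in J\}$ secures $A$ at $\omega$. In general, the two securing sets may use the same game through different players.

\begin{proof}[Proof of Theorem \ref{th:main} from Theorem \ref{th:events}]
Let $A\subseteq\R^n$ be increasing and let $I$ be a witness for $A$ at ${\bf S}(\omega)$. If ${\bf S}(\omega')\notin A$, then $S_i(\omega')<S_i(\omega)$ for some $i\in I$. By (M), the set $[K]\times I$ therefore secures $\{{\bf S}\in A\}$ at $\omega$. Hence $\{{\bf S}\in A\sq B\}\subseteq\{{\bf S}\in A\}\circ\{{\bf S}\in B\}$ for increasing $A$ and $B$, and \eqref{eq:BK} follows.

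Changing the signs of all payoffs and scores replaces $(a_i,b_i)$ by $(1-b_i,1-a_i)$, and so interchanges $\omega$ and $\omega'$ in \eqref{eq:worse}. It therefore preserves (C) and (M), which gives \eqref{eq:BK} for decreasing sets.
\end{proof}

\subsection{Proof of Theorem \ref{th:events}}
We may assume that all $p(h,x)$ are rational. Indeed, consider the nonnegative vectors $(p(h,x))$ that satisfy $\sum_xp(h,x)=1$ for all $h$, together with those inequalities \eqref{eq:worse} that hold in the given tournament. They form a polytope defined over $\mathbb Q$, so the given vector is a limit of rational points of the polytope with positive coordinates. At each such point (C) still holds, and every securing set remains one. The inequality for these points thus implies the given one in the limit.

Let $N$ be a positive integer such that every $Np(h,x)$ is an integer. Call a point of $\R^d$ \textit{generic} if its coordinates are algebraically independent over $\mathbb Q$. We need the following form of the standard semicontinuity of rank. A matrix with no rows is regarded as having independent rows, and its kernel is the whole space.

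\begin{lemma}\label{le:gen}
Let $R_{jk}(\theta)$, $j\in[m]$, $k\in[r]$, be matrices with $N$ columns whose entries are polynomials in $\theta\in\R^d$ with rational coefficients, and put
\[
W(\theta)=\sum_{j=1}^m\ker R_{j1}(\theta)\otimes\cdots\otimes\ker R_{jr}(\theta).
\]
Suppose that each $R_{jk}(\theta_0)$ has independent rows. If $\theta$ is generic, then each $R_{jk}(\theta)$ has independent rows and $\dim W(\theta)\ge\dim W(\theta_0)$.
\end{lemma}

\begin{proof}
For $R=R_{jk}$, the polynomial $\det(RR^\top)$ is nonzero at $\theta_0$, and hence at $\theta$. Wherever it is nonzero, the orthogonal projection onto $\ker R$ is $Q_{jk}=I-R^\top(RR^\top)^{-1}R$. So $W$ is the column space of the matrix formed by placing the $m$ matrices $Q_{j1}\otimes\cdots\otimes Q_{jr}$ side by side. Its minors are rational functions over $\mathbb Q$, defined at both points. A minor that is nonzero at $\theta_0$ is therefore nonzero at $\theta$.
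\end{proof}

Let $c(h,x)$ be the sum of $p(h,y)$ over the results $y\ne x$ with ${\bf X}(h,y)\ge{\bf X}(h,x)$. By (C), every other result $y\ne x$ satisfies $X_i(h,y)<X_i(h,x)$ for exactly one $i$. Thus
\begin{equation}\label{eq:count}
\sum_{i=1}^na_i(h,x)+c(h,x)=1-p(h,x).
\end{equation}
An \textit{array $\theta$ of order $N$} consists of a real $N\times N$ matrix $M_{ki}$ for each game $k$ and player $i$, and a real $Nc(h,x)\times N$ matrix $L_{hx}$ for each history $h$ and result $x$ possible after it. It is essential that $M_{ki}$ does not depend on the history. Write $M[t]$ for the matrix of the first $Nt$ rows of $M$.

For a history $h$ before game $k$, let $R_\theta(h,x)$ be the matrix obtained by stacking
\[
M_{k1}[a_1(h,x)],\ \ldots,\ M_{kn}[a_n(h,x)],\ L_{hx}.
\]
By \eqref{eq:count} it has $N(1-p(h,x))$ rows. Define
\[
E_\theta(h,x)=\ker R_\theta(h,x),\qquad
E_\theta(\omega)=\bigotimes_{k=1}^KE_\theta(h_k(\omega),\omega_k),\qquad
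Z_\theta(A)=\sum_{\omega\in A}E_\theta(\omega).
\]
Call $\theta$ \textit{regular} if every $R_\theta(h,x)$ has independent rows and $\sum_xE_\theta(h,x)=\R^N$ for every $h$. In that case $\dim E_\theta(h,x)=Np(h,x)$, so these sums are direct.

\begin{lemma}\label{le:reg}
A generic array is regular.
\end{lemma}

\begin{proof}
Fix a history $h$ before game $k$. By Lemma \ref{le:gen} with $r=1$, it suffices to find one array that satisfies the conditions at this $h$. Partition the $N$ unit row vectors into blocks $D_y$ of sizes $Np(h,y)$. Let the rows of $M_{ki}$ be these vectors, with the blocks listed in increasing order of $X_i(h,y)$. Let $L_{hx}$ consist of the blocks $D_y$ with $y\ne x$ and ${\bf X}(h,y)\ge{\bf X}(h,x)$. By the argument for \eqref{eq:count}, the rows of $R_\theta(h,x)$ are the unit vectors outside $D_x$, each appearing once. They are independent, and $E_\theta(h,x)$ is the coordinate subspace corresponding to $D_x$. These subspaces span $\R^N$.
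\end{proof}

\begin{lemma}\label{le:sec}
Let $\theta$ be a regular array of order $N$ and let $A\subseteq\Omega$. Then $\dim Z_\theta(A)=N^KP(A)$. If $T$ secures $A$ at $\omega$, then
\begin{equation}\label{eq:G}
G_\theta(\omega,T):=\bigotimes_{k=1}^K\ \bigcap_{i:\,(k,i)\in T}\ker M_{ki}[a_{ki}(\omega)]\ \subseteq\ Z_\theta(A),
\end{equation}
where an empty intersection is $\R^N$.
\end{lemma}

\begin{proof}
Let $\pi(h,x)$ be the projections associated with the decomposition $\R^N=\bigoplus_xE_\theta(h,x)$, and set $\Pi_\omega=\bigotimes_k\pi(h_k(\omega),\omega_k)$. Then $\Pi_\omega$ is the identity on $E_\theta(\omega)$. It vanishes on $E_\theta(\omega')$ for $\omega'\ne\omega$, because the first game in which the two outcomes differ has the same history under both. Hence the sum of the spaces $E_\theta(\omega)$ is direct. Their dimensions are $N^KP(\omega)$, so they span $(\R^N)^{\otimes K}$. This proves the first claim, and shows that $Z_\theta(A)$ is the common kernel of the $\Pi_{\omega'}$ with $\omega'\notin A$.

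Now fix $\omega'\notin A$ and choose $(k,i)\in T$ satisfying \eqref{eq:worse}. Put $h=h_k(\omega')$, $x=\omega'_k$ and $b=b_i(h,x)$, so that $b\le a_{ki}(\omega)<1$. The set $Y$ of results $y$ with $X_i(h,y)>X_i(h,x)$ has conditional probability $1-b>0$. For $y\in Y$ we have $a_i(h,y)\ge b$, so the rows of $M_{ki}[b]$ are among those of $R_\theta(h,y)$. Therefore these rows are independent, and $\ker M_{ki}[b]$ contains $E_\theta(h,y)$ for every $y\in Y$. Comparing dimensions gives the equality in
\[
\ker M_{ki}[a_{ki}(\omega)]\subseteq\ker M_{ki}[b]=\bigoplus_{y\in Y}E_\theta(h,y).
\]
Since $x\notin Y$, the projection $\pi(h,x)$ vanishes on the $k$th factor of $G_\theta(\omega,T)$. Thus $\Pi_{\omega'}$ vanishes on $G_\theta(\omega,T)$, which proves \eqref{eq:G}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:events}]
The lemmas apply equally with $N^2$ in place of $N$. Let $\theta$ and $\theta'$ be arrays of order $N^2$ such that the pair $(\theta,\theta')$ is generic. Both are regular. We show that
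\begin{equation}\label{eq:two}
N^{2K}P(A\circ B)\ \le\ \dim\bigl(Z_\theta(A)\cap Z_{\theta'}(B)\bigr)\ \le\ N^{2K}P(A)P(B).
\end{equation}

\textit{The lower bound.} For each $\omega\in A\circ B$ choose disjoint sets $T_\omega$ and $T'_\omega$ that secure $A$ and $B$, respectively, at $\omega$. Let $\theta^\omega$ be the array that takes $M_{ki}$ from $\theta'$ when $(k,i)\in T'_\omega$, and all its other matrices from $\theta$. By disjointness, it takes $M_{ki}$ from $\theta$ when $(k,i)\in T_\omega$. Lemma \ref{le:sec} then gives
\[
E_{\theta^\omega}(\omega)\subseteq G_\theta(\omega,T_\omega)\cap G_{\theta'}(\omega,T'_\omega)\subseteq Z_\theta(A)\cap Z_{\theta'}(B).
\]
So the intersection in \eqref{eq:two} contains $W(\theta,\theta')=\sum_{\omega\in A\circ B}E_{\theta^\omega}(\omega)$. At the point $(\theta,\theta)$ every $\theta^\omega$ becomes the regular array $\theta$. By Lemmas \ref{le:gen} and \ref{le:sec},
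\[
\dim W(\theta,\theta')\ge\dim W(\theta,\theta)=\dim Z_\theta(A\circ B)=N^{2K}P(A\circ B).
\]

\textit{The upper bound.} Let $\eta$ be a regular array of order $N$, and identify $\R^{N^2}$ with $\R^N\otimes\R^N$. Form $\theta_0$ by replacing each matrix $M$ of $\eta$, including the $L_{hx}$, by the Kronecker product $M\otimes I_N$. Form $\theta'_0$ using $(M\otimes I_N)\sigma$ instead, where $\sigma(u\otimes v)=v\otimes u$. These are arrays of order $N^2$, and
\[
R_{\theta_0}(h,x)=R_\eta(h,x)\otimes I_N,\qquad R_{\theta_0'}(h,x)=(R_\eta(h,x)\otimes I_N)\sigma.
\]
Both matrices have independent rows. Their kernels are $E_\eta(h,x)\otimes\R^N$ and $\R^N\otimes E_\eta(h,x)$.

Collect the first factors and the second factors of all games, so that $(\R^{N^2})^{\otimes K}$ becomes $V\otimes V$ with $V=(\R^N)^{\otimes K}$. Then $Z_{\theta_0}(A)=Z_\eta(A)\otimes V$ and $Z_{\theta'_0}(B)=V\otimes Z_\eta(B)$, and their intersection is $Z_\eta(A)\otimes Z_\eta(B)$. By Lemmas \ref{le:gen} and \ref{le:sec},
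\[
\dim\bigl(Z_\theta(A)+Z_{\theta'}(B)\bigr)\ge\dim\bigl(Z_{\theta_0}(A)+Z_{\theta'_0}(B)\bigr)
=N^{2K}\bigl(P(A)+P(B)-P(A)P(B)\bigr).
\]
Since $\dim Z_\theta(A)+\dim Z_{\theta'}(B)=N^{2K}(P(A)+P(B))$, the upper bound in \eqref{eq:two} follows.
\end{proof}

\subsection{A preservation result}
Condition (M) is easy to verify when each player's running score is a monotone Markov chain.

\begin{proposition}\label{pr:markov}
Let ${\bf S}^{(0)},\ldots,{\bf S}^{(K)}$ be random vectors in $\R^n$, each with finitely many values, where ${\bf S}^{(0)}$ is constant. Suppose that for every $k\ge1$, conditionally on ${\bf S}^{(0)},\ldots,{\bf S}^{(k-1)}$,
\begin{itemize}
\item[\rm(i)] the vector ${\bf S}^{(k)}$ is countermonotone;
\item[\rm(ii)] for each $i$, the distribution of $S_i^{(k)}$ depends on the past only through $S_i^{(k-1)}$, and is stochastically increasing in $S_i^{(k-1)}$.
\end{itemize}
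Then ${\bf S}^{(K)}$ is the score vector of a sequential tournament satisfying {\rm(C)} and {\rm(M)}, and hence is BK.
\end{proposition}

\begin{proof}
Take ${\bf S}^{(k)}$ as both the result and the payoff vector of game $k$. Then (C) is (i). Suppose that $S_i^{(K)}(\omega')<S_i^{(K)}(\omega)$, and let $k\ge1$ be the first index with $s':=S_i^{(k)}(\omega')<s:=S_i^{(k)}(\omega)$. Then $S_i^{(k-1)}(\omega')\ge S_i^{(k-1)}(\omega)$, so by (ii),
\[
b_{ki}(\omega')=P\bigl(S_i^{(k)}\le s'\mid h_k(\omega')\bigr)\le P\bigl(S_i^{(k)}\le s'\mid h_k(\omega)\bigr)\le P\bigl(S_i^{(k)}<s\mid h_k(\omega)\bigr)=a_{ki}(\omega).
\]
This proves (M).
\end{proof}

The assumption that a player's chances depend only on his own score is taken from the preservation result for orthant dependence in \cite[Theorem 3]{MR}. Some monotonicity is needed there as well as here: if $\xi$ is a fair bit, changing the second score from $s$ to $1-s$ turns $(\xi,1-\xi)$ into $(\xi,\xi)$. An NA version appears in \cite[Lemma 3.8]{SZH}. It allows any conditionally NA rounds, but requires the joint increments of every set of players to depend only on the scores of that set and to increase stochastically with them. For countermonotone games, Proposition \ref{pr:markov} obtains BK from conditions on single players.

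\subsection{The role of the assumptions}
Among conditions on the set of possible payoffs alone, (C) is the weakest possible. If two coordinates both increase from $x$ to $y$, they are positively correlated in a single game with these two results. The following examples show that two other natural relaxations destroy even NA.

\medskip\noindent\textbf{Conditionally NA games do not suffice.}
Let game 1 be a fair coin toss with no payoffs, and let $\xi_1,\ldots,\xi_4$ be independent fair bits. Game 2 pays $(\xi_1,1-\xi_1,\xi_3,1-\xi_3)$ after heads and $(\xi_1,\xi_2,\xi_3,\xi_4)$ after tails, and ${\bf S}$ is this payoff. Both vectors are NA and they have the same marginals, so (M) holds. The events $\{S_1=S_2=1\}$ and $\{S_3=S_4=1\}$ have probability $1/8$ each, while their intersection has probability $1/32>1/64$.

\medskip\noindent\textbf{An incentive to win does not suffice.}
Consider three fair duels. Player 1 meets player 2. The winner then meets player 3 for prizes 2 and 1, and the loser meets player 4 for prizes 2 and 0. Let ${\bf S}$ be the vector of prizes. Condition (C) holds, and winning any game makes a player's prize stochastically larger. However, $\{S_1\ge2,\,S_3\ge2\}$ has probability $1/8$ and is contained in $\{S_2\ge1\}$, which has probability $3/4$. These two events are therefore positively correlated.

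\section{The BK inequality and round-robin tournaments}\label{sec:ind}
For independent games we can drop the restriction to finitely many results.

\begin{theorem}\label{th:ind}
Let ${\bf X}^{(1)},\ldots,{\bf X}^{(K)}$ be independent random vectors, each of one of the following types:
\begin{itemize}
\item[\rm(a)] countermonotone, with an arbitrary distribution;
\item[\rm(b)] multinomial, or Dirichlet with arbitrary positive parameters;
\item[\rm(c)] normal with nonpositive correlations;
\item[\rm(d)] a uniformly random permutation of a fixed list of numbers.
\end{itemize}
If $S_1,\ldots,S_m$ are increasing functions of disjoint subsets of the collection of all components $X_i^{(k)}$, then $(S_1,\ldots,S_m)$ is BK.
\end{theorem}

The proof uses two closure properties, which parallel those of NA.

\begin{lemma}\label{le:closure}
Increasing functions of disjoint sets of components of a BK vector form a BK vector. A limit in distribution of BK vectors in $\R^n$ is BK.
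\end{lemma}

\begin{proof}
Let $u(s)=(u_1(s_{I_1}),\ldots,u_m(s_{I_m}))$, with increasing $u_j$ and disjoint $I_j$. If $J$ is a witness for $A$ at $u(s)$, then $\bigcup_{j\in J}I_j$ is a witness for $u^{-1}(A)$ at $s$. Hence $u^{-1}(A\sq B)\subseteq u^{-1}(A)\sq u^{-1}(B)$. Taking preimages under $u$ preserves monotonicity, and the first claim follows.

Let BK distributions $\mu_r$ converge weakly to $\mu$. By a change of sign it suffices to consider increasing $A$ and $B$. Given $\varepsilon>0$, choose compact sets $C_I\subseteq A_I\cap B_{I^c}$ whose union $C$ satisfies $\mu(C)\ge\mu(A\sq B)-\varepsilon$. For $\delta>0$, let $A^\delta$ be the set of $t$ such that, for some $I$ and some $s\in C_I$, we have $t_i\ge s_i-\delta$ for all $i\in I$. Define $B^\delta$ in the same way, with the inequalities required for $i\in I^c$. These sets are increasing. By compactness they are closed, and as $\delta\downarrow0$ they decrease to subsets of $A$ and $B$. The open $\delta$-neighbourhood $U$ of $C$ in the maximum norm lies in $A^\delta\sq B^\delta$. By the portmanteau theorem,
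\[
\mu(C)\le\liminf_r\mu_r(U)\le\limsup_r\mu_r(A^\delta)\mu_r(B^\delta)\le\mu(A^\delta)\mu(B^\delta).
\]
Now let $\delta\downarrow0$, and then $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ind}]
Call a vector \textit{attainable} if it is distributed as $u({\bf Y})$, where $u$ is as in the last proof and ${\bf Y}$ is a limit in distribution of score vectors of sequential tournaments satisfying (C) and (M). Attainable vectors are BK, by Theorem \ref{th:main} and Lemma \ref{le:closure}. Increasing functions of disjoint sets of their components are again attainable. Moreover, playing two independent tournaments on disjoint sets of players one after the other preserves (C) and (M). Hence the concatenation of independent attainable vectors is attainable. It remains to show that each of the four types is attainable.

(a) Apply to every coordinate an increasing function with finitely many values. The vector remains countermonotone, and is the score vector of a tournament with one game, in which scores equal payoffs. Let these functions converge pointwise to the identity.

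(b) A multinomial vector is a sum of independent random unit vectors, which are of type (a). For the Dirichlet distribution with parameters $\alpha_i$, start from ${\bf S}^{(0)}={\bf 0}$. In game $k$ award a single point, which goes to player $i$ with probability
\[
\frac{\alpha_i+S_i^{(k-1)}}{\alpha_1+\cdots+\alpha_n+k-1}.
\]
Both conditions of Proposition \ref{pr:markov} hold. This is a P\'olya urn, so ${\bf S}^{(k)}/k$ converges to the required Dirichlet vector \cite{BM}.

(c) Write the covariance matrix as $\Sigma=cI-H$, where $H$ is symmetric with nonnegative entries. By the Perron--Frobenius theorem, each irreducible block of $H$ has a strictly positive eigenvector. It is also an eigenvector of the corresponding block of $\Sigma$, with a nonnegative eigenvalue. Together these give a strictly positive vector $v$ with $\Sigma v\ge0$. Put $c_{ij}=-v_iv_j\Sigma_{ij}\ge0$ for $i\ne j$ and $c_{ii}=v_i(\Sigma v)_i\ge0$. Take independent standard normal variables $\xi_{ij}$, $i\le j$, and set $\xi_{ji}=-\xi_{ij}$ for $i<j$. The variables $v_i^{-1}\sum_j\sqrt{c_{ij}}\,\xi_{ij}$ have covariance matrix $\Sigma$. With the means added, they are increasing functions of disjoint sets of components of independent vectors of type (a).

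(d) Start from ${\bf S}^{(0)}={\bf 0}$, and in game $k\le n$ give the score $n+1-k$ to a player chosen uniformly among those whose score is still zero. Such a player is chosen with probability $1/(n+1-k)$, while the others keep scores larger than $n+1-k$. Thus Proposition \ref{pr:markov} applies, and ${\bf S}^{(n)}$ is a uniform permutation of $1,\ldots,n$. An increasing function turns these numbers into the given list.
\end{proof}

Taking the vectors $(X_i,g_i(X_i))$ in (a), we obtain Theorem 1 of \cite{MR} with BK in place of NA.

\begin{corollary}\label{cor:MR}
Suppose that $X_1,\ldots,X_n$ are independent and that $Y_i=g_i(X_i)$ with $g_i$ decreasing. For $j\in[m]$, let $S_j$ be an increasing function of $(X_i,\,i\in A_j)$ and $(Y_i,\,i\in B_j)$, where the sets $A_j$ are pairwise disjoint and the sets $B_j$ are pairwise disjoint. Then $(S_1,\ldots,S_m)$ is BK. In particular, \eqref{eq:BK} and \eqref{eq:order} hold in the general round-robin model and the football model of Section \ref{sec:RR}.
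\end{corollary}

Theorem \ref{th:ind} also applies to the random-sum model of \cite[Theorem 2]{MR} when its rounds are of the types (a)--(d). It cannot hold for arbitrary NA rounds, even with $K=1$, in view of \cite{Mark}.

\section{Knockout and ladder tournaments}\label{sec:knock}
With $2^\ell$ equally strong players and a completely random draw, the numbers of wins in a knockout tournament are a uniform permutation of a fixed list \cite{MR}, so Theorem \ref{th:ind} applies. We turn to fixed draws.

\subsection{Knockout tournaments with a fixed draw}
Place the players at the leaves of a rooted binary tree, which need not be balanced. Each internal vertex $v$ is a game between the winners of its two subtrees, whose sets of players we denote by $\mathcal L_v$ and $\mathcal R_v$. If $i$ meets $j$ at $v$, then $i$ wins with probability $p_v(i,j)=1-p_v(j,i)$, whatever else has happened. Let $S_i$ be the number of wins of player $i$.

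\begin{proposition}\label{pr:knock}
Suppose that all $p_v(i,j)$ lie in $(0,1)$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] ${\bf S}$ is BK.
\item[\rm(b)] ${\bf S}$ is NA.
\item[\rm(c)] $P(S_i\ge s,\,S_j\ge t)\le P(S_i\ge s)P(S_j\ge t)$ for all $i\ne j$ and all $s,t$.
\item[\rm(d)] For each $v$, the probability $p_v(i,j)$ is the same for all $i\in\mathcal L_v$ and $j\in\mathcal R_v$.
\end{itemize}
When they hold, ${\bf S}$ is also BK conditionally on any event $\{{\bf S}\ge{\bf s}\}$ of positive probability.
\end{proposition}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c). Let $d_i(v)$ be the number of games that a player $i$ below $v$ must win to reach $v$.

Assume (c), fix $v$, and put $r_i=P(S_i\ge d_i(v))>0$. These numbers sum to one over each of $\mathcal L_v$ and $\mathcal R_v$. For $i\in\mathcal L_v$ and $j\in\mathcal R_v$, take $s=d_i(v)$ and $t=d_j(v)+1$. The two subtrees are independent, so (c) reads
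\[
r_ir_j\,p_v(j,i)\le r_ir_j\sum_{i'\in\mathcal L_v}r_{i'}\,p_v(j,i').
\]
No $p_v(j,i)$ exceeds this weighted average, so $p_v(j,i)$ does not depend on $i$. By symmetry $p_v(i,j)$ does not depend on $j$, and (d) follows.

Assume (d), now allowing probabilities in $[0,1]$. Play the games one at a time, each after those below it, and let ${\bf S}^{(k)}$ count the wins in the first $k$ games. A player $i$ below $v$ takes part in $v$ exactly when his current score is $d_i(v)$, and he then wins with a probability determined by $i$ and $v$. Scores are integers and increase by at most one per game, so these transitions are stochastically increasing. Each increment of ${\bf S}^{(k)}$ is a unit vector. Hence Proposition \ref{pr:markov} gives (a).

Finally, under (d) the winning sides of the games are independent, and $\{{\bf S}\ge{\bf s}\}$ prescribes the winning sides of certain games. Conditioning on it gives a tournament satisfying (d), with some probabilities replaced by 0 or 1.
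\end{proof}

For Bradley--Terry probabilities $w_i/(w_i+w_j)$, condition (d) says that the strengths are constant on each of the two halves of the draw. The conditional statement implies that $E[f({\bf S}_I)\mid{\bf S}_J\ge{\bf s}_J]$ is decreasing in ${\bf s}_J$ for increasing $f$ and disjoint $I,J$. To see this, apply NA, given ${\bf S}_J\ge{\bf s}_J$, to $f$ and the indicator of $\{{\bf S}_J\ge{\bf s}'_J\}$ with ${\bf s}'_J\ge{\bf s}_J$. Thus Proposition \ref{pr:knock} contains both the NA and the negative right-tail dependence results of \cite[Theorems 3.9 and 3.10]{SZH}.

\subsection{Double elimination}
Consider $2^\ell$ players with two lives each. Every game is a fair duel and costs the loser a life. In the format without cross-over, the players are arranged in fixed nested blocks. A block of two players plays one game. In a larger block, once both halves have finished, their two players with one life meet, and next their two players with two lives meet. The winner of the first of these games then meets the loser of the second. Every block ends with one player who has two lives and one who has one life. The last two survivors play a final, which is repeated if both are then left with one life.

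Number the games $1,\ldots,K$ in a fixed order of play, including the possible repeat. Let $S_i$ be the number of the game in which $i$ is eliminated, with $S_i=K+1$ for the champion.

\begin{proposition}
In this double-elimination tournament, ${\bf S}$ is BK.
\end{proposition}

\begin{proof}
Let $S_i^{(k)}=K+c$ if player $i$ has $c\ge1$ lives after game $k$, and $S_i^{(k)}=j$ if he was eliminated in game $j\le k$. A game that is played lowers exactly one of two scores, so condition (i) of Proposition \ref{pr:markov} holds. The participants of a game are precisely the players of a specified block who have a specified number of lives (any positive number, in the first final). A player's transition therefore depends only on his own score. In game $k$, the score $K+2$ can move only to $K+1$, the score $K+1$ can move only to $k$, and scores below $k$ do not move. This gives (ii). Finally, $S_i=\min(S_i^{(K)},K+1)$, and Lemma \ref{le:closure} applies.
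\end{proof}

\subsection{Ladder tournaments}
Let the players occupy the rungs $1,\ldots,n$ of a ladder, in a given initial order. Fix rungs $r_1,\ldots,r_K\in[n-1]$ and probabilities $q_1,\ldots,q_K$. In game $k$, the player on rung $r_k$ challenges the player on rung $r_k+1$. With probability $q_k$, independently of the past, he wins and they exchange places. Let $S_i$ be the final rung of player $i$.

\begin{proposition}
If $q_k\le1/2$ for all $k$, then the vector ${\bf S}$ of final rungs is BK.
\end{proposition}

\begin{proof}
Let ${\bf S}^{(k)}$ be the vector of rungs after game $k$. An exchange raises one coordinate and lowers another, so condition (i) of Proposition \ref{pr:markov} holds. Each of the two participants ends on rung $r_k$ or $r_k+1$. He ends on the higher one with probability $q_k$ if he started on the lower one, and with probability $1-q_k\ge q_k$ otherwise. All other players stay where they are. Hence (ii) holds as well.
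\end{proof}

\end{document}
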